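\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\tX}{\widetilde{X}}
\newcommand{\tbX}{\widetilde{\mathbf{X}}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\MLR}{\mathrm{MLR}}
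\newcommand{\mlr}{\mathrm{mlr}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcC}{\mathcal{C}}

\title{The Vanishing Sample Cost of Knockoffs\\ for Sparse Signals and Locally Dependent Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-X knockoffs control the false discovery rate by hiding which of two columns is the real feature. Spector and Fithian showed that, under a dependence condition, masked likelihood ratio (MLR) statistics are asymptotically Bayes-optimal among knockoff statistics. This leaves open how much is lost by using knockoffs in the first place. We show that in a broad class of sparse problems the loss is a vanishing fraction of the sample. Let the response depend on $s$ randomly placed features out of $p$, where $s\to\infty$ and $s/p\to0$. Suppose the features and knockoffs are locally dependent, have few distinct marginal laws, and contain no near-duplicates. Suppose also that no single observation is decisive about a feature; for discrete features without rare values, every response model has this property. Then for every $\epsilon>0$, MLR statistics with $(1+\epsilon)n$ observations make as many expected true discoveries, up to $o(s)$, as \emph{any} procedure that selects $O(s)$ features from $n$ observations. The competitor needs no error guarantee, and the statement is false for $\epsilon=0$. After making the working prior sparser, the result tolerates $o(s\log(p/s))$ nats of misspecification. Finally, given any such procedure and any dominated class of such response models, a single MLR statistic matches the procedure at every model in the class. For i.i.d.\ features, this yields knockoff statistics that are asymptotically minimax, up to the factor $1+\epsilon$ in sample size.
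\end{abstract}

\section{Introduction}

Given features $\bX\in\R^{n\times p}$ and responses $\bY$, the knockoff filter \citep{bc2015,cfjl2018} selects features while controlling the false discovery rate (FDR) in finite samples. Its model-X version needs no assumption on the law of $\bY\mid\bX$. The guarantee is paid for with information, since the analyst must rank the features without knowing which columns are real and which are synthetic.

\citet{sf2022} determined how best to use the information that remains. Their masked likelihood ratio (MLR) statistic asymptotically maximizes the expected number of discoveries among knockoff statistics, provided that the analyst's Bayesian model is correct and the signs of the statistic are weakly dependent. However, the best knockoff statistic could still be much worse than a method that sees all of the data. In this paper we compare MLR statistics with \emph{all} selection procedures that return a short list of features, and we give conditions under which none of those procedures can save a constant fraction of the sample.

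\subsection{Review of model-X knockoffs and MLR statistics}\label{sec:review}

Let $X\in\R^p$ have a known law. A knockoff vector $\tX$ is sampled from $X$, without reference to the response, so that the law of $(X,\tX)$ is unchanged by swapping any $X_j$ with $\tX_j$. We call this joint law the \emph{design}. Feature $j$ is null if $Y$ and $X_j$ are independent given $X_{-j}$.

A \textbf{knockoff statistic} $W\in[-\infty,\infty]^p$ is a function of $([\bX,\tbX],\bY)$ such that swapping $\bX_j$ with $\tbX_j$ flips the sign of $W_j$ and changes nothing else. At level $q\in(0,1)$, the filter finds the smallest nonzero $t\in\{|W_1|,\dots,|W_p|\}$ with
\[
1+\#\{j:W_j\le -t\}\le q\,\#\{j:W_j\ge t\}
\]
and selects $\{j:W_j\ge t\}$. It selects nothing if there is no such $t$. Given $|W|$, the signs of the nonzero null statistics are independent fair coins, and the FDR is at most $q$ for every law of $Y\mid X$ \citep{cfjl2018}.

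The \textbf{masked data} $D$ consist of $\bY$ and the $p$ pairs $\{\bX_j,\tbX_j\}$, each presented in an independent random order. Following \citet{sf2022}, we regard a knockoff statistic as a rule that looks at $D$ and guesses which column of each pair is real. The magnitudes $|W|$ are functions of $D$, and $W_j>0$ means that guess $j$ is right. The \textbf{MLR statistic} of a Bayesian model is the log posterior odds, given $D$, of the true order of pair $j$ against the reverse order. We set it to zero if the model gives $D$ zero likelihood.

\subsection{Theoretical problem statement}\label{sec:problem}

A \emph{response model} is a conditional density $f(y\mid x_1,\dots,x_s)$ with respect to a $\sigma$-finite measure $\nu$ on a standard Borel space. It may contain interactions of any order, and it may ignore some of its arguments. All response models considered at a given $n$ share the same $\nu$. A \emph{placement} is an injection $\iota:[s]\to[p]$, and we call its range $A$ the \emph{support}. Under $P^{f,\iota}$, the observations are i.i.d.\ and
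\[
Y\mid X,\tX\ \sim\ f(\,\cdot\mid X_{\iota(1)},\dots,X_{\iota(s)}).
\]
We write $P^f$ when $\iota$ is uniformly random, and $P^\pi$ when in addition $f$ is drawn independently from a prior $\pi$. Let $\mlr^\pi$ denote the knockoff filter that uses the MLR statistic $\MLR^\pi$ of the model $P^\pi$.

A \emph{procedure} $\hS\subseteq[p]$ is any function of $(\bX,\bY)$ and independent randomness. Let $\TP_n^\pi(\hS)$ be the expected number of non-nulls that it selects from $n$ observations under $P^\pi$, and define $\TP_n^f$ and $\TP_n^{f,\iota}$ in the same way.

\begin{definition}
A sequence of procedures is \emph{sparse} if $|\hS|/s$ is bounded in probability.
\end{definition}

This class includes a Bayes rule that knows $\pi$ and reports its $100s$ best candidates. It also includes every procedure whose false discovery proportion is below $99\%$ with probability tending to one. Some restriction on size is needed for the comparison to have content, because selecting everything with probability $q$ controls the FDR and has power $q$ without using any data. Our question is how many observations knockoffs need to match what a sparse procedure achieves with $n$.

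\subsection{Contribution and overview of results}

Fix $q\in(0,1)$ and $\epsilon\in(0,1]$, and write $N=\lceil(1+\epsilon)n\rceil$ throughout. We assume that $s\to\infty$ and $s/p\to0$. We also assume that the design is locally dependent, has few distinct marginals, and has no near-duplicate coordinates. Our only condition on the response is that no single observation is decisive about a feature, which is automatic for discrete features without rare values. Section \ref{sec:assumptions} states these conditions precisely. Under them, we prove three results.

\textbf{1. Bayes-optimality among all sparse procedures.} For any prior $\pi$ and sparse procedure $\hS$, Theorem \ref{thm:bayes} shows that
\begin{equation}\label{eq:headline}
\TP_N^\pi(\mlr^\pi)\ \ge\ \TP_n^\pi(\hS)-o(s).
\end{equation}
This holds whether the limiting power is one or strictly between zero and one. It needs no condition on the dependence among the signs of $\MLR^\pi$. The extra observations cannot be dispensed with: at equal sample sizes, every knockoff statistic can be powerless while another procedure recovers $A$ exactly (Proposition \ref{prop:parity}).

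\textbf{2. Robustness to the prior.} Suppose that a working prior is wrong by $o(s\log(p/s))$ nats. Theorem \ref{thm:robust} shows that the MLR statistic of an explicit, sparser version of this prior satisfies \eqref{eq:headline} under the true law of the data. In the linear model of Example \ref{ex:linear}, one Gaussian prior competes with procedures that are told the values of all the coefficients.

\textbf{3. Frequentist optimality.} Given a class $\mcF$ of response models and a procedure that is sparse uniformly over $\mcF$, Theorem \ref{thm:complete} gives a single MLR statistic satisfying \eqref{eq:headline} at every $f\in\mcF$. In this sense MLR statistics form an asymptotically complete class. For i.i.d.\ features, the guarantee holds at every fixed placement and yields minimax statistics (Corollary \ref{cor:minimax}). In this regime, and up to the factor $1+\epsilon$, this answers the question about least favorable priors raised in Section 7 of \citet{sf2022}.

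These results are statistical. They concern exact MLR statistics, and we make no claim about the time needed to compute them.

\subsection{Related literature}

The closest work is \citet{sf2022}, from which we take the guessing game and the statistic. It builds on the oracle statistics of \citet{kr2022} and \citet{lf2021}. Its optimality theorem allows dense signals, general designs and fixed-X knockoffs, which ours do not, but it compares only knockoff statistics and only under the working prior.

Earlier comparisons of knockoffs with unmasked benchmarks concern linear models, and mostly lasso statistics \citep{wbc2017,wj2022,wsbbc2023,klm2024}. \citet{clk2026} review this literature and compute the cost of other forms of masking in a normal means model. \citet{alm2022} propose a different model-X procedure and conjecture that it has near-optimal power in Bayesian linear models. On the negative side, \citet{lf2021} and \citet{sj2022} show that knockoffs can fail under strong global dependence. To our knowledge, no earlier result compares knockoffs with all sparse procedures for a general response.

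Our proofs borrow from the information theory of support recovery. \citet{sc2017} and \citet{aas2017} study general response models through the information carried by subsets of the support. \citet{rxz2019} and \citet{acr2024} establish sharp transitions in sparse regression and in sparse sequence models; the latter paper uses a similar restriction on the number of selections. The ``core'' in Section \ref{sec:core} is an analogue of the onion decomposition of a planted subgraph \citep{lprz2025}, and our upper bound on power is a truncated second moment argument in the spirit of \citet{mnsz2022}. Proposition \ref{prop:growth} is related to Shearer's inequality \citep{cgfs1986} and to entropy sampling \citep{nz1996}. Charging a model slightly more than its description length goes back to \citet{bc1991}. The use of a proper scoring rule to find a least favorable prior follows \citet{gd2004}.

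\subsection{Notation and outline}

\textbf{Notation}: We write $[k]=\{1,\dots,k\}$ and $L=\log(p/s)$. The matrix $\bX_T$ contains the columns of $\bX$ indexed by $T$. The dimensions, design, priors and procedures may all depend on $n$, and limits are taken as $n\to\infty$. For $T\subseteq A$, let $\phi^\pi_A(\by\mid\bx_T)$ be the conditional density of $\bY$ given $\bX_T$ and the set $A$ under $P^\pi$.

\textbf{Outline}: Section \ref{sec:intuition} gives intuition and shows that extra observations are needed. Section \ref{sec:results} states the main results. Section \ref{sec:core} reduces them to three propositions, and Section \ref{sec:discussion} discusses open problems. All proofs are in the appendices.

\section{Intuition and motivation from a parity model}\label{sec:intuition}

\subsection{Intuition: how much does masking hide?}

Masking hides $p$ bits, one for each pair. However, given $D$, $f$ and $\iota$, the bits outside $A$ are fair coins. The hidden bits therefore carry at most $s\log2$ nats of information about $(f,\iota)$. Locating the support takes about $sL$ nats, which is far more when $s/p\to0$. This suggests that a small fraction of extra data should repair the damage.

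Two difficulties stand between this heuristic and a theorem. First, the evidence for one feature may be visible only jointly with many others, so hiding a few bits can destroy all of it. We must show that new observations restore this evidence for nearly every discoverable feature, with no formula for the likelihood. Second, the filter earns nothing by merely locating a signal. It must also distinguish the signal from its knockoff and from its correlated neighbors.

\subsection{Motivation from a parity model}

The following example shows that the first difficulty is real. It satisfies all of the assumptions in Section \ref{sec:assumptions}.

\begin{proposition}\label{prop:parity}
Let the coordinates of $(X,\tX)$ be independent uniform signs, and let $Y=\prod_{j\in A}X_j$ for a uniformly random support $A$. Suppose $s\to\infty$, $s/p\to0$ and $n=\lceil\log_2\binom ps+s/2\rceil$. With $n$ observations, some procedure returns exactly $A$ with probability tending to one, whereas every knockoff statistic makes $o(s)$ expected true discoveries.
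\end{proposition}

Thus, measured in power at a fixed sample size, the cost of knockoffs can be total. We now show that it vanishes when measured in sample size.

\section{MLR statistics compete with all sparse procedures}\label{sec:results}

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}[Sparsity]\label{as:sparse}
We have $s\to\infty$ and $L=\log(p/s)\to\infty$.
\end{assumption}

\begin{assumption}[Design]\label{as:design}
There are a graph on $[p]$, an integer $w\ge2$ with $\log w=o(L)$, and a constant $\rho\in(0,1)$ such that the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item Every degree is less than $w$. If $J,J'\subseteq[p]$ are disjoint and no edge joins them, then $(X_J,\tX_J)$ is independent of $(X_{J'},\tX_{J'})$.
\item The features $X_1,\dots,X_p$ have at most $w$ distinct marginal laws.
\item For each $j$, each other coordinate $Z$ of $(X,\tX)$, and all functions $g,h\ge0$,
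\begin{equation}\label{eq:hyper}
\E[g(X_j)h(Z)]\le\|g(X_j)\|_{1+\rho}\,\|h(Z)\|_{1+\rho}.
\end{equation}
\end{enumerate}
\end{assumption}

This assumption involves only the design, which the analyst knows. It holds for i.i.d.\ features of any law, with independent copies as knockoffs. Condition (iii) rules out near-duplicates, and it concerns only pairs of coordinates, so the joint covariance of $(X,\tX)$ may be singular. For a Gaussian pair, it holds when the correlation is at most $\rho$ in absolute value \citep{nelson1973}. For a fixed finite alphabet, it holds when every pair of coordinates takes every pair of values with probability bounded away from zero (Appendix \ref{app:examples}).

\begin{assumption}[No decisive observation]\label{as:response}
There is $M=o(L)$ such that every response model $f$ under consideration satisfies
\[
f(y\mid x)\le e^M\int f(y\mid x_1,\dots,x_{a-1},x',x_{a+1},\dots,x_s)\,\mu(dx')
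\]
for each $a\in[s]$, each marginal law $\mu$ of a feature, and all $(x,y)$ with $x_a$ in the support of $\mu$.
\end{assumption}

In words, one observation cannot disclose the value of one feature precisely enough to single that feature out. If the features are discrete and their atoms have mass at least $e^{-M}$, then \emph{every} response model satisfies Assumption \ref{as:response}. For general features, it suffices that changing one argument changes $\log f$ by at most $M$.

\subsection{MLR statistics are Bayes-optimal among all sparse procedures}

\begin{theorem}\label{thm:bayes}
Suppose Assumptions \ref{as:sparse} and \ref{as:design} hold. Let $\pi$ be any sequence of priors and let $\hS$ be sparse under $P^\pi$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item If Assumption \ref{as:response} holds for $\pi$-almost every $f$, then
\[
\TP_N^\pi(\mlr^\pi)\ge\TP_n^\pi(\hS)-o(s).
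\]
\item With no assumption on the response models,
\[
s-\TP_N^\pi(\mlr^\pi)\le(1+1/\epsilon)\big(s-\TP_n^\pi(\hS)\big)+o(s).
\]
\end{enumerate}
\end{theorem}

The level $q$ affects only the error terms. For example, a knockoff filter at level $1\%$ matches a procedure most of whose discoveries are false. Part (b) shows that Assumption \ref{as:response} is unnecessary for consistency: if any sparse procedure finds $s-o(s)$ non-nulls from $n$ observations, then MLR statistics do so from $N$.

\subsection{Misspecified priors}

Now let the data follow $P^{\pi^\star}$, where $\pi^\star$ may be a point mass, and let the analyst use a working prior $\pi$. We measure misspecification by the \emph{redundancy}
\[
d(\pi^\star,\pi)=\E^{\pi^\star}\left[\log\frac{\phi_A^{\pi^\star}(\bY\mid\bX_A)}{\phi_A^{\pi}(\bY\mid\bX_A)}\right],
\]
computed with $N$ observations. This is the log-likelihood lost by using $\pi$ when the support is known. By data processing, it is at most $\mathrm{KL}(\pi^\star\|\pi)$. To guard against false confidence, we make the working model sparser.

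\begin{definition}[Thinned MLR statistics]\label{def:thin}
Fix $\gamma>0$. Draw $(f,\iota)$ as under $P^\pi$, and form a set $B$ by keeping each element of the support independently with probability $(s/p)^\gamma$. Then draw each response from the conditional law of $Y$ given $X_B$ under $P^{f,\iota}$. Let $\MLR^{\pi,\gamma}$ be the MLR statistic of this Bayesian model, and let $\mlr^{\pi,\gamma}$ be the resulting filter.
\end{definition}

\begin{theorem}\label{thm:robust}
Suppose Assumptions \ref{as:sparse} and \ref{as:design} hold, Assumption \ref{as:response} holds for $\pi^\star$-almost every $f$, and $d(\pi^\star,\pi)=o(sL)$. Fix $\gamma\in(0,\epsilon/5]$. Then for every $\hS$ that is sparse under $P^{\pi^\star}$,
\[
\TP_N^{\pi^\star}(\mlr^{\pi,\gamma})\ge\TP_n^{\pi^\star}(\hS)-o(s).
\]
\end{theorem}

The working prior may thus be wrong by a growing number of nats for each non-null, while the competitor may be tailored to $\pi^\star$. It is also enough for the assumptions to hold approximately.

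\begin{lemma}\label{lem:approx}
Say that a second design and prior \emph{approximate} the true ones if the two laws of $(A,\bX,\tbX,\bY)$, with $N$ observations, are within $o(1)$ in total variation. Theorem \ref{thm:bayes} remains true if its assumptions hold for an approximating design and prior. Theorem \ref{thm:robust} remains true if Assumption \ref{as:response} holds for an approximating prior, with the design unchanged.
\end{lemma}

\begin{example}[Autoregressive designs]\label{ex:ar}
Let $(X,\tX)$ be a centered Gaussian design with unit variances, whose joint covariance has smallest eigenvalue bounded away from zero. Suppose that $|\mathrm{Cor}(X_j,X_k)|\le r^{|j-k|}$ for a constant $r<1$, and that $\log\log(np)=o(L)$. Then Theorem \ref{thm:bayes} holds with these conditions in place of Assumption \ref{as:design}.
\end{example}

\begin{example}[Linear models]\label{ex:linear}
Suppose Assumptions \ref{as:sparse} and \ref{as:design} hold, the features have standard normal marginals, and $\log s=o(\sqrt n)$. Let $f_\beta(\cdot\mid x)$ be the $\mathcal N(\beta^Tx,1)$ density, and let $\pi$ draw $\beta\sim\mathcal N(0,(L^2/n)I_s)$. Then the conclusion of Theorem \ref{thm:robust} holds when $\pi^\star$ is a point mass at $f_\beta$, for any $\beta$ with $\|\beta\|_\infty\le L/\sqrt n$. This range contains the familiar scale $\sqrt{2L/n}$. The competitor may know $\beta$ exactly, and lacks only the placement.
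\end{example}

\subsection{A complete class theorem and minimax statistics}

Our last theorem has no true prior and places no limit on the complexity of the model class.

\begin{theorem}\label{thm:complete}
Suppose Assumptions \ref{as:sparse} and \ref{as:design} hold. Let $\mcF$ be any class of response models satisfying Assumption \ref{as:response} with a common $M$. Let $\hS$ be any procedure for which $|\hS|/s$ is bounded in $P^f$-probability, uniformly over $f\in\mcF$. Then there is a prior $\pi$ on $\mcF$ such that
\[
\inf_{f\in\mcF}\Big\{\TP_N^f(\mlr^\pi)-\TP_n^f(\hS)\Big\}\ge-o(s).
\]
\end{theorem}

For example, let the features be i.i.d.\ from a fixed law on $\{0,1,2\}$, with independent knockoffs. Let $\mcF$ contain all models for a binary response, and let $\hS$ report the top $10s$ features from an arbitrary machine learning algorithm. Then one MLR statistic, which controls the FDR exactly, matches that algorithm at every model after a fraction $\epsilon$ of extra data.

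\begin{corollary}\label{cor:minimax}
In Theorem \ref{thm:complete}, suppose that the features are i.i.d.\ and the knockoffs are independent copies. Then $\TP_N^{f,\iota}(\mlr^\pi)$ does not depend on $\iota$. Moreover, for each constant $R$ there is a prior $\pi$ on $\mcF$ such that
\[
\inf_{f\in\mcF,\,\iota}\TP_N^{f,\iota}(\mlr^\pi)\ \ge\ \sup_{\hS}\ \inf_{f\in\mcF,\,\iota}\TP_n^{f,\iota}(\hS)-o(s),
\]
where the supremum is over all procedures with $\E^{f,\iota}|\hS|\le Rs$ for every $f\in\mcF$ and $\iota$.
\end{corollary}

\section{The core of the support}\label{sec:core}

All three theorems follow from an analysis of one random set. In this section the data follow $P^{\pi^\star}$, and Assumptions \ref{as:sparse} and \ref{as:design} are in force.

Call $a\in A$ \emph{crowded} if another element of $A$ lies within graph distance $4$ of it. Let $A_0$ be the set of crowded elements; it is a negligible part of $A$. For $A_0\subseteq T\subseteq A$, define the log-likelihood
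\[
\ell(T)=\log\phi_A^{\pi^\star}(\bY\mid\bX_T).
\]

\begin{definition}
For $\lambda>0$, the \emph{core} $K_n(\lambda)$ is the maximizer of $\ell(T)-\lambda L|T|$ over $A_0\subseteq T\subseteq A$, computed from $n$ observations. Ties are broken by a fixed rule.
\end{definition}

The core consists of the features that can jointly pay a price of $\lambda L$ nats each. It is a proof device, since it depends on $A$. Our first proposition says that sparse procedures find no more than the core at a price slightly below $L$.

\begin{proposition}\label{prop:converse}
Fix $\gamma\in(0,1)$. Every sparse procedure using $n$ observations satisfies
\[
\E|\hS\cap A|\le\E|K_n(1-\gamma)|+o(s).
\]
\end{proposition}

The second says that masked data suffice to match the core at a price slightly above $L$, with almost no wrong guesses.

\begin{proposition}\label{prop:achieve}
Fix $\gamma,t\in(0,1)$. With $N$ observations, let $\xi=\log\{\phi_A^{\pi^\star}(\bY\mid\bX_A)/\phi_A^\pi(\bY\mid\bX_A)\}$, and suppose that $\xi_+=o_P(sL)$. Put $m_j=\tanh(\MLR_j^{\pi,\gamma}/2)$. Then $\sum_j|m_j|\le s$ always, and
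\[
\E\,\#\{j:m_j<-t\}=o(s),\qquad \E\,\#\{j:m_j>t\}\ge\E|K_N(1+2\gamma)|-ts-o(s).
\]
\end{proposition}

The third closes the gap. Extra observations pay for a proportional increase in the price.

\begin{proposition}\label{prop:growth}
Fix $\lambda,\lambda'>0$ with $\lambda'<(1+\epsilon)\lambda$.
\begin{enumerate}[label=(\alph*),itemsep=0pt,topsep=2pt]
\item If Assumption \ref{as:response} holds for $\pi^\star$-almost every $f$, then $\E|K_N(\lambda')|\ge\E|K_n(\lambda)|-o(s)$.
\item In general,
\[
\Big(1-\frac{\lambda'}{(1+\epsilon)\lambda}\Big)\big(s-\E|K_N(\lambda')|\big)\le s-\E|K_n(\lambda)|+o(s).
\]
\end{enumerate}
\end{proposition}

None of the proofs requires $\ell(T)$ to concentrate, and for a general prior it need not. Instead, we compare log-likelihoods on the same sample path, using likelihood ratios with mean at most one.

\section{Discussion}\label{sec:discussion}

For sparse, randomly placed signals, and under Assumptions \ref{as:design} and \ref{as:response}, exact FDR control by knockoffs costs a vanishing fraction of the sample. Several questions remain.

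\begin{itemize}[itemsep=1pt,topsep=2pt,leftmargin=*]
\item Our error bounds decay only as a power of $1/\log(p/s)$ at best, so we do not claim that the cost is negligible at moderate $p/s$. The proofs say nothing when $s$ is proportional to $p$.
\item Our statistics use the bound $s$ on the number of non-nulls. The guarantees are informative when this bound is of the right order. It would be useful to adapt to all sparsity levels at once.
\item Assumption \ref{as:design} excludes global dependence, such as equicorrelated features. We do not know whether the results hold for all well-conditioned Gaussian designs.
\item Theorem \ref{thm:complete} does not preserve computational efficiency. Is every polynomial-time sparse procedure matched by a polynomial-time knockoff statistic?
\end{itemize}

\appendix

\section{Main proofs}

\subsection{Preliminaries}

We write $\phi_A$ for $\phi_A^{\pi^\star}$ and take $n$ large whenever convenient. For a constant $C$, the factors $C^s$, $w^{Cs}$ and $L^{Cs}$ are all $e^{o(sL)}$. We use the standard bounds
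\begin{equation}\label{eq:binom}
\binom ps\ge e^{sL},\qquad \binom pk\le e^{kL+s}\quad(0\le k\le s).
\end{equation}
If $E_1,\dots,E_m\ge0$ have mean at most one given $A$, then Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E\big[\max_i(\log E_i)_+\mid A\big]\le\log(1+m).
\end{equation}
In particular, if $m=e^{o(sL)}$, then $\log E_i\le o_P(sL)$ simultaneously for all $i$.

A ball of radius $r$ in the graph has at most $w^r$ vertices, so $\E|A_0|\le sw^4e^{-L}$. Call $A$ \emph{typical} if $|A_0|\le s/L$. By Markov's inequality, $A$ is typical with probability tending to one. Given $A$, the entries of $\bX_{A\setminus A_0}$ are independent of each other and of $\bX_{A_0}$. Hence, for $T\supseteq A_0$, we obtain $\phi_A^\pi(\by\mid\bx_T)$ from $\phi_A^\pi(\by\mid\bx_A)$ by integrating each remaining entry against its marginal law.

Define the \emph{pattern} $\alpha(A)$ to be the set $A_0$ together with the multiset of marginal laws of the features in $A\setminus A_0$.

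\begin{lemma}\label{lem:pattern}
Typical supports have at most $e^{2s}w^s=e^{o(sL)}$ distinct patterns. For any prior $\pi$ and $A_0\subseteq T\subseteq A$, the function $\phi_A^\pi(\by\mid\bx_T)$ depends only on $T$ and $\alpha(A)$.
\end{lemma}
\begin{proof}
There are at most $(epL/s)^{s/L}\le e^{2s}$ choices of $A_0$, and then at most $w^s$ multisets. Suppose $A$ and $A'$ contain $T$ and have the same pattern. Some bijection from $A$ to $A'$ fixes $T$ pointwise and preserves marginal laws, so it carries the law of $\bX_A$ to that of $\bX_{A'}$. The second claim follows because, given the support, the placement is a uniformly random bijection onto it.
\end{proof}

\subsection{Proof of Proposition \ref{prop:converse}}

\underline{Main idea}: If a short list captures many features outside the core, then two plausible supports must overlap substantially outside the core. The definition of the core makes such overlaps too expensive.

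\underline{Step 1: Change of measure.} Let $\lambda=1-\gamma$ and $K=K_n(\lambda)$. Replacing $\hS$ by $\emptyset$ when $|\hS|>Rs$ changes $\E|\hS\cap A|$ by at most $sP(|\hS|>Rs)$. We may therefore assume that $|\hS|\le Rs$ for a constant $R$. Our bounds will be uniform over such procedures, so we may also condition on any auxiliary randomness. It suffices to show, for each fixed $\delta>0$, that
\begin{equation}\label{eq:convgoal}
P\big(A\text{ is typical},\ |(\hS\cap A)\setminus K|\ge\delta s\big)\to0.
\end{equation}

Fix a set $B$ and a pattern $\alpha$. Let $\mathcal A$ be the family of typical supports with $A_0\subseteq B\subseteq A$ and $\alpha(A)=\alpha$, and suppose it is nonempty. By Lemma \ref{lem:pattern}, the density $g(\by\mid\bx_B)=\phi_A(\by\mid\bx_B)$ is the same for all $A\in\mathcal A$. Let $Q$ be the law under which $\bX$ has its usual distribution and $\bY\mid\bX\sim g(\cdot\mid\bX_B)$. For $A\in\mathcal A$, define the event
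\[
\mathcal E_A=\big\{\phi_A(\bY\mid\bX_{B\cup T})\le e^{\lambda L|T|}g(\bY\mid\bX_B)\text{ for all }T\subseteq A\setminus B\big\}.
\]
This event holds whenever the support is $A$ and $K=B$. With the convention $0/0=0$, set
\[
\Lambda_A=\I(\mathcal E_A)\frac{\phi_A(\bY\mid\bX_A)}{g(\bY\mid\bX_B)},\qquad
\omega_A=\Lambda_A\,\I\big(|(\hS\cap A)\setminus B|\ge\delta s\big),\qquad
\Psi=\sum_{A\in\mathcal A}\omega_A.
\]
The probability in \eqref{eq:convgoal} is at most $\binom ps^{-1}\sum_{B,\alpha}\E_Q\Psi$.

\underline{Step 2: A short list forces overlaps.} Write $v(A,A')=|(A\cap A')\setminus B|$ and $k=\delta^2s/(2R)$. By Cauchy--Schwarz,
\[
\sum_{A,A'}\omega_A\omega_{A'}v(A,A')\ge\sum_{j\in\hS\setminus B}\Big(\sum_{A\ni j}\omega_A\Big)^2\ge\frac{(\delta s\Psi)^2}{Rs}=2k\Psi^2.
\]
Since $v\le k+s\,\I(v\ge k)$, we obtain
\begin{equation}\label{eq:overlap}
\Psi^2\le\frac sk\sum_{A,A':\,v(A,A')\ge k}\Lambda_A\Lambda_{A'}.
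\end{equation}

\underline{Step 3: Overlaps are expensive.} For $A,A'\in\mathcal A$, let $T$ contain the elements of $A\setminus B$ that are equal or adjacent to an element of $A'$. Then $|T|\ge v(A,A')$. The columns in $A\setminus(B\cup T)$ are independent of $\bX_{A'\cup T}$, and under $Q$ they are independent of $(\bX_{A'\cup T},\bY)$. Retain only the constraint for this $T$ in $\mathcal E_A$, and integrate these columns out. This gives
\[
\E_Q[\Lambda_A\Lambda_{A'}]\le e^{\lambda L|T|}\,\E_Q\Lambda_{A'}\le e^{\lambda L|T|}.
\]

Let $u=s-|B|$. There are at most $\binom pu$ choices of $A$ and $2^s$ choices of $T$. The closed neighborhoods of the elements of $T$ are disjoint, avoid $B$, and each contain an element of $A'$. So there are then at most $w^{|T|}\binom p{u-|T|}$ choices of $A'$. By \eqref{eq:binom} and \eqref{eq:overlap},
\[
\E_Q\Psi^2\le\exp\{2uL-\gamma Lk+o(sL)\},\qquad\text{and so}\qquad \E_Q\Psi\le\exp\{uL-\gamma Lk/2+o(sL)\}.
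\]
For each $u$, there are at most $e^{(s-u)L+o(sL)}$ pairs $(B,\alpha)$. The probability in \eqref{eq:convgoal} is therefore at most $\exp\{-\gamma Lk/2+o(sL)\}$, which tends to zero. \qed

\subsection{Proof of Proposition \ref{prop:achieve}}

\underline{Main idea}: The thinned prior charges $(1+\gamma)L$ for each column. A column far from the support can earn only about $L$ by chance. A knockoff or neighbor of a signal earns at most a fraction $\rho$ of what the signal itself would earn. The posterior therefore avoids both.

\underline{Step 1: The posterior.} Let $\lambda=1+\gamma$, and let $A'$ be a uniformly random $s$-subset of $[p]$. In Definition \ref{def:thin}, a set $B$ of size $k\le s$ has prior probability
\[
\varpi(B)=P(B\subseteq A')\,e^{-\gamma Lk}(1-e^{-\gamma L})^{s-k}\in\big[e^{-\lambda Lk-2s},\ e^{-\lambda Lk}\big].
\]
Here we used $\binom pk^{-1}\le P(B\subseteq A')\le(s/p)^k$. The marginal likelihood given $B$ is
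\[
g_B(\by\mid\bx_B)=\E\big[\phi^\pi_{A'}(\by\mid\bx_B)\ \big|\ B\subseteq A'\big].
\]

A \emph{candidate} $C$ is such a set $B$ together with a choice of one column from each pair $j\in B$. Let $\bZ_C$ denote the chosen columns. By pairwise exchangeability, the orders of the pairs are uniform given the presented columns. Hence the working posterior probability that the set is $B$ and the chosen columns are real is proportional to
\[
\omega(C)=\varpi(B)\,2^{-|B|}\,g_B(\bY\mid\bZ_C).
\]
Given $C$, the orders of the other pairs remain uniform. Writing $\langle\cdot\rangle$ for the posterior average over candidates, we have
\begin{equation}\label{eq:mj}
m_j=\big\langle\I(C\text{ chooses }\bX_j)-\I(C\text{ chooses }\tbX_j)\big\rangle.
\end{equation}
In particular, $\sum_j|m_j|\le s$. From now on we work on the event that $A$ is typical. Define
\[
\Phi=\max_{A_0\subseteq T\subseteq A}\{\ell(T)-\lambda L|T|\}.
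\]

\underline{Step 2: The total weight is large.} Let $h(T,\alpha)=P(\alpha(A')=\alpha\mid T\subseteq A')$. By Lemma \ref{lem:pattern}, we have $g_T\ge h(T,\alpha(A))\,\phi^\pi_A$ as functions of $(\by,\bx_T)$, whenever $A_0\subseteq T\subseteq A$. The same lemma gives
\[
\E\Big[\I(A\text{ is typical})\sum_{T\subseteq A}\frac1{h(T,\alpha(A))}\Big]\le\sum_TP(T\subseteq A)\,e^{2s}w^s=(2e^2w)^s.
\]
So $\log h(T,\alpha(A))\ge-o_P(sL)$ simultaneously for all $T\subseteq A$.

Next, the variable $e^{-\xi}\phi_A(\bY\mid\bX_T)/\phi_A^\pi(\bY\mid\bX_T)$ has mean at most one given $A$. Indeed, the factor $e^{-\xi}$ changes the measure to $P^\pi$, under which the other factor is a likelihood ratio. By \eqref{eq:jensen} and the assumption on $\xi$, it follows that $\log\phi^\pi_A(\bY\mid\bX_T)\ge\ell(T)-o_P(sL)$ for all $A_0\subseteq T\subseteq A$. Consider the candidate that chooses the real columns of $K_N(\lambda)$. Its weight alone gives
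\begin{equation}\label{eq:denominator}
\log\sum_C\omega(C)\ge\Phi-o_P(sL).
\end{equation}

\underline{Step 3: Classes of candidates.} Condition on $A$. A candidate \emph{touches} $a\in A\setminus A_0$ if $B$ meets the closed neighborhood of $a$. Put a touched element $a$ in $T_3$ if at least two elements of $B$ lie within distance $2$ of $a$. Otherwise exactly one does; let $\bZ_a$ be the column that $C$ chooses from that pair. Put $a$ in $T_1$ if this column is the real column $\bX_a$, and in $T_2$ if it is not.

A \emph{class} $\mcC$ consists of all candidates with the same $k=|B|$, the same $T_1,T_2,T_3$, and the same choices of $\bZ_a$ for $a\in T_2$. There are at most $(s+1)(2w+2)^s=e^{o(sL)}$ classes.

The balls of radius $2$ around the elements of $A\setminus A_0$ are disjoint. So in a given class, $v=|T_1|+|T_2|+2|T_3|\le k$ elements of $B$ lie in prescribed balls, and at most $w^{2v}\binom p{k-v}$ sets $B$ can occur. The prior mass $\varpi(\mcC)=\sum_{C\in\mcC}\varpi(B)2^{-k}$ therefore satisfies
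\begin{equation}\label{eq:classprior}
\log\varpi(\mcC)\le-\gamma Lk-Lv+o(sL).
\end{equation}

Let $U=A_0\cup T_1\cup T_3$ and $\bZ=(\bZ_a)_{a\in T_2}$. Let $\bar\phi(\bY\mid\bX_U,\bZ)$ be the true conditional density of $\bY$ given $(\bX_U,\bZ,A)$. Fix $C\in\mcC$ and consider the subgraph induced by $A\cup B$. Each untouched element of $A\setminus A_0$ is isolated in it. Each $a\in T_2$, together with the index of $\bZ_a$, forms a connected component. By Assumption \ref{as:design}(i), the law of $\bX_{A\setminus U}$ given $(\bX_U,\bZ_C)$ depends only on $\bZ$.

Thus $\bar\phi$ is also the conditional density of $\bY$ given $(\bX_U,\bZ_C,A)$, and $g_B(\bY\mid\bZ_C)/\bar\phi$ has mean at most one. Average this ratio over $C\in\mcC$ with the prior weights, and apply \eqref{eq:jensen}. Simultaneously for all classes,
\begin{equation}\label{eq:classweight}
\log\sum_{C\in\mcC}\omega(C)\le\log\varpi(\mcC)+\log\bar\phi(\bY\mid\bX_U,\bZ)+o_P(sL).
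\end{equation}

\underline{Step 4: Near misses lose information.} Let $r=1+\rho$. The pairs $(X_{ia},Z_{ia})$, for $i\in[N]$ and $a\in T_2$, are independent of each other and of $\bX_{A\setminus T_2}$. Inequality \eqref{eq:hyper} extends to functions of independent pairs by applying it to one pair at a time. Hence, for fixed $\by$ and $\bx_U$,
\[
\E\big[\phi_A(\by\mid\bx_U,\bX_{T_2})^{1/r}\,\bar\phi(\by\mid\bx_U,\bZ)^{1/r}\big]\le\phi_A(\by\mid\bx_U)^{2/r}.
\]
Multiply by $\phi_A(\by\mid\bx_U)^{-(1-\rho)/r}$, where this density is positive, and integrate over $\by$ and the law of $\bX_U$. The right side integrates to one. The density of $\bY$ given $(\bX_U,\bX_{T_2},\bZ)$ is $\phi_A(\cdot\mid\bX_U,\bX_{T_2})$, and $1/r=1-\rho/r$. We conclude that
\[
\E\Big[\exp\Big\{\tfrac1r\big(\log\bar\phi(\bY\mid\bX_U,\bZ)-\rho\,\ell(U\cup T_2)-(1-\rho)\ell(U)\big)\Big\}\ \Big|\ A\Big]\le1.
\]
By \eqref{eq:jensen}, simultaneously for all classes,
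\begin{equation}\label{eq:contraction}
\log\bar\phi(\bY\mid\bX_U,\bZ)\le\rho\,\ell(U\cup T_2)+(1-\rho)\ell(U)+o_P(sL).
\end{equation}

\underline{Step 5: Finishing the proof.} Let $K=K_N(\lambda+\gamma)$. The definition of $\Phi$ gives $\ell(T)-\lambda L|T|\le\Phi$. The optimality of $K$ gives $\ell(T)-\lambda L|T|\le\Phi-\gamma L(|K|-|T|)$. Together,
\[
\ell(T)\le\Phi+\lambda L|T|-\gamma L(|K|-|T|)_+.
\]
Apply this to $U$ and $U\cup T_2$, both of which have size at most $k+s/L$. Combining the result with \eqref{eq:denominator}--\eqref{eq:contraction}, the log posterior probability of a class is at most
\[
-L\Big[\gamma\big(k-|T_1|-|T_2|-|T_3|\big)+\lambda(1-\rho)|T_2|+|T_3|+\gamma(|K|-k)_+\Big]+o_P(sL).
\]
The bracket is at least $\min(\gamma,1-\rho)\{k-|T_1|+(|K|-k)_+\}$. There are $e^{o(sL)}$ classes, so
\[
\langle k-|T_1|\rangle=o_P(s),\qquad\langle|T_1|\rangle\ge|K|-o_P(s).
\]

By \eqref{eq:mj}, we have $\sum_j(m_j)_-\le\langle k-|T_1|\rangle$ and $\sum_{j\in A}m_j\ge\langle|T_1|\rangle-\langle k-|T_1|\rangle$. Moreover,
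\[
\#\{j:m_j<-t\}\le\frac1t\sum_j(m_j)_-,\qquad\#\{j:m_j>t\}\ge\sum_{j\in A}m_j-ts.
\]
All of these quantities are bounded by a constant multiple of $s$, so we may take expectations. \qed

\subsection{Proof of Proposition \ref{prop:growth}}

\underline{Main idea}: We split the evidence outside the core into contributions from single entries of $\bX$, and then discard rows at random. Each column keeps about a fraction $n/N$ of its evidence, which is too little to meet the price $\lambda L$. The split depends on an ordering of the columns, and we choose this ordering after seeing the data.

\underline{Step 1: Evidence from single entries.} Draw $N$ observations and condition on $A$. Let $m=\lceil L\rceil$. For now, fix a set $B$ with $A_0\subseteq B\subseteq A$, and fix levels $\bar c_j\in\{0,1/m,\dots,1\}$ for $j\in A\setminus B$. Order the columns in $A\setminus B$ by decreasing level, breaking ties by index. Reveal their entries one at a time, column by column.

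Let $\mu_j$ be the law of $X_j$. Let $e^{z_{ij}}$ be the conditional density of $X_{ij}$ with respect to $\mu_j$, given $\bY$, $\bX_B$ and the earlier entries, evaluated at the observed value. Put $z_j=\sum_iz_{ij}$. By Bayes' rule,
\begin{equation}\label{eq:chain}
\sum_{j\in T}z_j=\ell(B\cup T)-\ell(B)\qquad\text{for every initial segment $T$ of the columns.}
\end{equation}

For $I\subseteq[N]$ with $|I|=n$, let $\ell_I$ be the log-likelihood computed from the rows in $I$. For $T\subseteq A\setminus B$, $A_0\subseteq B'\subseteq B$ and $u\in\{1/2,1/L\}$, the following variables have mean at most one:
\begin{gather}
\exp\Big\{\ell_I(B'\cup T)-\ell_I(B')-\sum_{I\times T}z_{ij}\Big\},\qquad
\exp\Big\{-\sum_{I\times T}z_{ij}\Big\},\qquad
\exp\Big\{-\sum_{j\in T}z_j\Big\},\label{eq:evalues}\\
\prod_{i\in[N],\,j\in A\setminus B}\big(1-u+ue^{-z_{ij}}\big).\label{eq:product}
\end{gather}
To see this, condition further on $(\bY,\bX_B)$. Multiplying by $e^{-z_{ij}}$ replaces the conditional law of that entry by a measure no larger than $\mu_j$. If the entries in $I\times T$ are drawn from their marginals regardless of the past, then their joint law is the product of those marginals. Under this law, $\exp\{\ell_I(B'\cup T)-\ell_I(B')\}$ has mean one. This proves the claim for the first variable, and the other two variables in \eqref{eq:evalues} are simpler. Finally, each factor in \eqref{eq:product} has conditional mean at most one.

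Let $\Delta_I$ be the largest positive part of the logarithm of any of these variables, over all choices of $B$, $\bar c$, $B'$, $T$ and $u$. There are $L^{O(s)}$ choices. Let $\E_I$ denote the average over a uniformly random $I$, and let $\Delta=\E_I\Delta_I$. By \eqref{eq:jensen},
\[
\E\Delta=O(s\log L)=o(sL).
\]
Since $\Delta_I$ covers all choices, we may now choose $B$ and $\bar c$ using the data.

\underline{Step 2: Choosing the order.} Take $B=K_N(\lambda')$. Let $K_I$ be the core at price $\lambda L$ computed from the rows in $I$, so that $\E|K_I|=\E|K_n(\lambda)|$. Let $T_I=K_I\setminus B$, and for $j\in A\setminus B$ set
\[
c_j=\E_I\,\I(j\in T_I),\qquad\bar c_j=\lceil mc_j\rceil/m.
\]
The optimality of $B$ and \eqref{eq:chain} give
\begin{equation}\label{eq:segments}
\sum_{j\in T}z_j\le\lambda'L|T|\qquad\text{for every initial segment }T.
\end{equation}
The optimality of $K_I$ and the first variable in \eqref{eq:evalues}, with $B'=K_I\cap B$, give
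\begin{equation}\label{eq:pay}
\lambda L|T_I|\le\ell_I(K_I)-\ell_I(K_I\cap B)\le\sum_{I\times T_I}z_{ij}+\Delta_I.
\end{equation}
Write $\theta=n/N\le1/(1+\epsilon)$.

\underline{Step 3: Proof of (b).} By the second variable in \eqref{eq:evalues}, we may extend the sum in \eqref{eq:pay} to $I\times(A\setminus B)$ at the cost of another $\Delta_I$. Averaging over $I$ and using \eqref{eq:segments},
\[
\lambda L\,\E_I|T_I|\le\theta\lambda'L(s-|B|)+2\Delta.
\]
Since $s-|K_I|\ge s-|B|-|T_I|$, taking expectations proves (b).

\underline{Step 4: The main term in (a).} Averaging \eqref{eq:pay} over $I$ gives
\begin{equation}\label{eq:mainfluct}
\lambda L\sum_jc_j\le\theta\sum_jc_jz_j+F+\Delta,\qquad\text{where}\quad F=\sum_j\E_I\Big|\sum_i\big(\I(i\in I)-\theta\big)z_{ij}\Big|.
\end{equation}
Each set $\{j:\bar c_j\ge l/m\}$ is an initial segment. Averaging \eqref{eq:segments} over $l\in[m]$ yields $\sum_j\bar c_jz_j\le\lambda'L\sum_j\bar c_j$. The third variable in \eqref{eq:evalues} shows that $\sum_j(z_j)_-\le\Delta$. Since $0\le\bar c_j-c_j\le1/L$, we obtain
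\begin{equation}\label{eq:mainterm}
\sum_jc_jz_j\le\lambda'L\sum_jc_j+\lambda's+\Delta.
\end{equation}

\underline{Step 5: The fluctuation term in (a).} By Assumption \ref{as:response}, the conditional density of $X_{ij}$ with respect to $\mu_j$, given $f$, $\iota$, $\bY$ and all other entries of $\bX_A$, is at most $e^M$. Conditioning on less averages this density, so $z_{ij}\le M$. We may assume that $L\ge4$ and $M\ge4\log L$.

Let $\psi_u(z)=\log(1-u+ue^{-z})+uz$, which is nonnegative by concavity of the logarithm. By \eqref{eq:product} and \eqref{eq:segments},
\[
\sum_{i,j}\psi_u(z_{ij})\le u\lambda'Ls+\Delta\qquad\text{for }u\in\{1/2,1/L\}.
\]
For $z<-M$, we have $\psi_{1/L}(z)\ge(1-1/L)|z|-\log L\ge|z|/2$. For $|z|\le M$, we have $\psi_{1/2}(z)=\log\cosh(z/2)\ge z^2/(4M)$, because $x^{-2}\log\cosh x$ decreases in $|x|$ and $\log\cosh(M/2)\ge M/4$. Therefore
\[
\sum_{i,j}|z_{ij}|\,\I(z_{ij}<-M)\le2(\lambda's+\Delta),\qquad
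\sum_{i,j}z_{ij}^2\,\I(|z_{ij}|\le M)\le4M(\lambda'Ls+\Delta).
\]
For any numbers $a_i$, the sum $\sum_{i\in I}a_i$ has variance at most $\sum_ia_i^2$. Apply this to the entries with $|z_{ij}|\le M$, use Cauchy--Schwarz over $j$, and bound the other entries by their absolute values. This gives
\[
F\le\sqrt{4Ms(\lambda'Ls+\Delta)}+2(\lambda's+\Delta).
\]
Since $M=o(L)$, we have $\E F=o(sL)$. Now \eqref{eq:mainfluct} and \eqref{eq:mainterm} show that $(\lambda-\theta\lambda')\,\E\sum_jc_j=o(s)$. Finally, $\E_I|K_I|\le|B|+\sum_jc_j$, which proves (a). \qed

\subsection{Proofs of Theorems \ref{thm:bayes} and \ref{thm:robust}}\label{app:bayes}

We first convert correct guesses into true discoveries. Let $c_0=1+1/q$. For a knockoff statistic $W$ and a deterministic $x\ge0$, let $V^+(x)=\#\{j:W_j>x\}$ and $V^-(x)=\#\{j:W_j<-x\}$.

\begin{lemma}\label{lem:filter}
Under any $P^{f,\iota}$, and hence under any mixture of these laws, the filter based on $W$ makes at least $\E[V^+(x)-c_0V^-(x)]-1/q$ expected true discoveries.
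\end{lemma}
\begin{proof}
If $1+V^-(x)\le qV^+(x)$, the filter selects every $j$ with $W_j>x$. Otherwise $V^+(x)<(1+V^-(x))/q$. In both cases, the number of true discoveries is at least
\[
V^+(x)-\#\{j\text{ null}:W_j>x\}-(1+V^-(x))/q.
\]
Null statistics are symmetric, so the count of nulls has expectation at most $\E V^-(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:robust}]
We have $\E\xi=d(\pi^\star,\pi)$ and $\E\xi_-\le\E e^{-\xi}\le1$, so $\xi_+=o_P(sL)$. Combine Proposition \ref{prop:achieve} with Lemma \ref{lem:filter}, and let $t\downarrow0$ after $n\to\infty$. Our choice of $\gamma$ ensures that $1+2\gamma<(1+\epsilon)(1-\gamma)$. Propositions \ref{prop:growth}(a) and \ref{prop:converse} then give
\[
\TP_N^{\pi^\star}(\mlr^{\pi,\gamma})\ge\E|K_N(1+2\gamma)|-o(s)\ge\E|K_n(1-\gamma)|-o(s)\ge\E|\hS\cap A|-o(s).
\]
Every non-null lies in $A$, so $\E|\hS\cap A|\ge\TP_n^{\pi^\star}(\hS)$.
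\end{proof}

For the other two theorems we use a proper scoring rule built from threshold decisions, as in \citet{schervish1989}. With $N$ observations, define
\[
\sigma(x)=\frac1{c_0}\int_{c_0}^{2c_0}\big\{\I(x>\log c)-c\,\I(x<-\log c)\big\}\,dc,\qquad
G(\pi',\pi)=\E^{\pi'}\sum_{j=1}^p\sigma(\MLR_j^\pi).
\]
The function $\sigma$ is bounded and continuous on $[-\infty,\infty]$.

\begin{lemma}\label{lem:score}
For any priors $\pi$ and $\pi'$, the following hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item $\TP_N^{\pi'}(\mlr^\pi)\ge G(\pi',\pi)-1/q$.
\item $G(\pi,\pi)\ge G(\pi,\pi')$.
\item $G(\pi,\pi)\ge\E^\pi[V^+(x)-2c_0V^-(x)]$ for every knockoff statistic and every $x\ge0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), apply Lemma \ref{lem:filter} with $x=\log c$ and average over $c$. Next, consider the game in which a right guess earns $1$, a wrong guess costs $c$, and abstention is free. Under $P^\pi$, a best $D$-measurable strategy guesses the more likely order when its posterior odds exceed $c$, and abstains otherwise. Its payoff is $\sum_j\{\I(\MLR_j^\pi>\log c)-c\,\I(\MLR_j^\pi<-\log c)\}$. Any other knockoff statistic and threshold $x$ define a strategy with payoff $V^+(x)-cV^-(x)$. Comparing expected payoffs and averaging over $c$ proves (ii) and (iii).
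\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
Apply Proposition \ref{prop:achieve} with $\pi^\star=\pi$, so that $\xi=0$. By Lemma \ref{lem:score}(iii), we have $G(\pi,\pi)\ge\E|K_N(1+2\gamma)|-o(s)$ for each fixed $\gamma\in(0,\epsilon/5]$. Under Assumption \ref{as:response}, Propositions \ref{prop:growth}(a) and \ref{prop:converse} yield
\begin{equation}\label{eq:value}
G(\pi,\pi)\ge\E^\pi|\hS\cap A|-o(s)\ge\TP_n^\pi(\hS)-o(s).
\end{equation}
Lemma \ref{lem:score}(i) now proves (a). Using Proposition \ref{prop:growth}(b) instead gives
\[
s-G(\pi,\pi)\le\Big(1-\frac{1+2\gamma}{(1+\epsilon)(1-\gamma)}\Big)^{-1}\big(s-\E^\pi|\hS\cap A|\big)+o(s).
\]
The left side does not depend on $\gamma$, and the factor tends to $1+1/\epsilon$ as $\gamma\downarrow0$. This proves (b).
\end{proof}

\subsection{Proofs of Theorem \ref{thm:complete} and Corollary \ref{cor:minimax}}

\underline{Main idea}: We choose a prior at which the score of the MLR statistic compares least favorably with the power of $\hS$. If this statistic compared even worse at some $f$, then moving mass toward $f$ would produce a less favorable prior.

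\begin{proof}[Proof of Theorem \ref{thm:complete}]
Let $\Pi$ be the set of countably supported priors on $\mcF$, which is complete in the $\ell_1$ metric. Define
\[
H(\pi',\pi)=G(\pi',\pi)-\TP_n^{\pi'}(\hS).
\]
The procedure $\hS$ is sparse under every sequence of priors in $\Pi$, so \eqref{eq:value} holds along every such sequence. Taking a nearly minimizing sequence shows that
\[
\inf_{\pi\in\Pi}H(\pi,\pi)\ge-\delta_n\qquad\text{for some }\delta_n=o(s).
\]
Now fix $n$. The function $H$ is affine in its first argument, and $|H|\le b$ for some finite $b$. By Lemma \ref{lem:score}(ii), $H(\pi,\pi)=\sup_{\pi'}H(\pi,\pi')$, so $\pi\mapsto H(\pi,\pi)$ is Lipschitz.

We use two classical facts. First, a family of laws dominated by a $\sigma$-finite measure is dominated by a countable mixture of its members \citep{hs1949}. So there is $\pi_0\in\Pi$ such that the law of the data under each $P^f$ is absolutely continuous with respect to its law under $P^{\pi_0}$. Second, if $J$ is continuous and bounded below on a complete metric space and $u>0$, then some point $x$ satisfies $J(x')\ge J(x)-u\,\mathrm{dist}(x,x')$ for all $x'$ \citep{ekeland1974}.

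Let $u=1/(2+2b)$. Apply the second fact to $H(\pi,\pi)$ on the closed convex set $(1-u)\Pi+u\pi_0$, and let $\pi$ be the resulting point. For $f\in\mcF$ and $h\in(0,1)$, put
\[
\pi_f=(1-u)\delta_f+u\pi_0,\qquad\pi_h=(1-h)\pi+h\pi_f,
\]
where $\delta_f$ is the point mass at $f$. By the choice of $\pi$ and Lemma \ref{lem:score}(ii),
\[
H(\pi,\pi)-2uh\le H(\pi_h,\pi_h)\le(1-h)H(\pi,\pi)+hH(\pi_f,\pi_h).
\]
Hence $H(\pi_f,\pi_h)\ge-\delta_n-2u$.

Each MLR statistic is the log ratio of two marginal likelihoods that are affine in the prior. Because $\pi\ge u\pi_0$, their sum under $\pi$ is positive $P^{\pi_f}$-almost surely. Thus $\MLR_j^{\pi_h}\to\MLR_j^\pi$ in $[-\infty,\infty]$, $P^{\pi_f}$-almost surely, as $h\downarrow0$. Bounded convergence gives $H(\pi_f,\pi)\ge-\delta_n-2u$, and therefore
\[
H(\delta_f,\pi)\ge-\delta_n-2u-2ub=-\delta_n-1.
\]
By Lemma \ref{lem:score}(i), $\TP_N^f(\mlr^\pi)\ge\TP_n^f(\hS)-\delta_n-1-1/q$ for every $f\in\mcF$.
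\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
The design and the model $P^\pi$ are invariant under permutations of the $p$ pairs, so $\MLR^\pi$ is equivariant under these permutations. Any placement can be carried to any other by a permutation. Hence $\TP_N^{f,\iota}(\mlr^\pi)=\TP_N^f(\mlr^\pi)$ for every $\iota$. Now apply Theorem \ref{thm:complete} to a procedure that comes within $1$ of the supremum. It is uniformly sparse by Markov's inequality, and $\TP_n^f(\hS)\ge\inf_\iota\TP_n^{f,\iota}(\hS)$.
\end{proof}

\section{Technical proofs}

\subsection{Proof of Proposition \ref{prop:parity}}

Say that a set of $s$ columns \emph{fits} if their entrywise product equals $\bY$. The true columns fit, and any other set fits with probability $2^{-n}$. Among the real features, $A$ is therefore the only set that fits, except with probability at most $\binom ps2^{-n}\le2^{-s/2}$. This proves the first claim.

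In the masked data there are $2^s\binom ps$ ways to choose $s$ columns from distinct pairs, and the posterior is uniform over the choices that fit. Let $\kappa=2^{s-n}\binom ps\ge2^{s/2-1}$. Given the truth, the events that the false choices fit are pairwise independent, because distinct nonempty products of independent signs are pairwise independent. By Chebyshev's inequality, at least $\kappa/2$ choices fit with probability tending to one.

The overlaps with $A$ of the index sets of the false choices that fit have expected sum at most $\kappa s^2/p$. So if $A'$ is drawn from the posterior of the support given $D$, then
\[
\E\sum_jP(j\in A\mid D)^2=\E|A\cap A'|\le\frac{s+\kappa s^2/p}{\kappa/2}+o(s)=o(s).
\]

Let $\eta=(1+q)^{-1}-1/2$ and $R=\lceil2/\eta\rceil$. Given a knockoff statistic $W$, let $J$ index its $Rs$ largest magnitudes, with ties broken by index. This set is a function of $D$. By Cauchy--Schwarz and the last display, $\E|J\cap A|=o(s)$.

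If the filter selects a feature outside $J$, then for some $k>Rs$, at least $k/(1+q)$ of the $k$ statistics of largest magnitude are positive. At most $s$ of these statistics are non-null, and the null signs are fair coins. By Hoeffding's inequality, this event has probability at most $\sum_{k>Rs}e^{-\eta^2k/2}\to0$. The expected number of true discoveries is therefore $o(s)$. \qed

\subsection{Proof of Lemma \ref{lem:approx}}

A change of $o(1)$ in total variation preserves sparsity of $\hS$. It also changes the expectation of any variable bounded by $O(s)$ by only $o(s)$.

For Theorem \ref{thm:bayes}, apply Propositions \ref{prop:converse}--\ref{prop:growth} in the approximating model. They provide a knockoff statistic and a threshold $x$ with $V^+(x)+V^-(x)\le s/t$ always. They also provide the lower bounds on $\E[V^+(x)-2c_0V^-(x)]$, in terms of $\E|\hS\cap A|$, that were used in Appendix \ref{app:bayes}. For fixed $t$ and $\gamma$, these bounds transfer to the true model. Lemma \ref{lem:score} requires none of our assumptions, so the proof concludes as before.

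For Theorem \ref{thm:robust}, let $\pi'$ be the approximating prior. Under $P^{\pi'}$, the event $\phi_A^{\pi'}(\bY\mid\bX_A)>2\phi_A^{\pi^\star}(\bY\mid\bX_A)$ has probability at most twice the total variation distance. Hence the condition $\xi_+=o_P(sL)$ also holds with $\pi'$ in place of $\pi^\star$. The three propositions then bound $\E[V^+(x)-c_0V^-(x)]$ for the statistic $\MLR^{\pi,\gamma}$ under $P^{\pi'}$. This bound transfers to $P^{\pi^\star}$, where we apply Lemma \ref{lem:filter}. \qed

\subsection{Verifying the examples}\label{app:examples}

\textbf{Finite alphabets.} Suppose that $(X_j,Z)$ takes every pair of values with probability at least $c>0$. Its law is then a mixture of the product of its marginals, with weight $c$, and another coupling of those marginals. Writing $\mathsf Tg=\E g+\sqrt{1-c}\,(g-\E g)$, two applications of Cauchy--Schwarz give
\[
\E[g(X_j)h(Z)]\le c\,\E g\,\E h+(1-c)\|g\|_2\|h\|_2\le\|\mathsf Tg\|_2\|\mathsf Th\|_2.
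\]
When all atoms have mass at least $c$ and $r\in(1,2)$, the general hypercontractivity theorem \citep[Chapter 10]{od2014} gives $\|\mathsf Tg\|_2\le\|g\|_r$, provided that $\sqrt{1-c}\le\sqrt{r-1}\,c^{1/r-1/2}$. This holds for $r$ close enough to $2$, which proves \eqref{eq:hyper}.

\textbf{Example \ref{ex:ar}.} In the covariance matrix of $(X,\tX)$, set to zero every entry whose feature indices differ by more than $k=\lceil C\log(np)\rceil$. By pairwise exchangeability, this changes the matrix by at most $2pr^k$ in Frobenius norm. For a large enough constant $C$, the new matrix is a valid knockoff covariance with smallest eigenvalue bounded away from zero. In particular, its correlations are bounded away from $\pm1$, so it satisfies Assumption \ref{as:design} with $w=2k+1$. The Kullback--Leibler divergence between the two designs, over $N$ rows, is $O(Np^2r^{2k})=o(1)$. Lemma \ref{lem:approx} applies with the prior unchanged.

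\textbf{Example \ref{ex:linear}.} Let $\tau^2=L^2/n$. Under $\pi$, the law of $\bY$ given $(\bX_A,A)$ is $\mathcal N(0,I_N+\tau^2\bX_A\bX_A^T)$. Use convexity of the Kullback--Leibler divergence to condition on the placement, and then the formula for the divergence between Gaussians. This gives
\[
d(\pi^\star,\pi)\le\frac12\E\log\det(I_s+\tau^2\bX_A^T\bX_A)+\frac{\|\beta\|_2^2}{2\tau^2}\le\frac s2\log(1+N\tau^2)+\frac s2=O(s\log L),
\]
where the second step uses the inequalities of Hadamard and Jensen. So the redundancy is $o(sL)$.

For Assumption \ref{as:response}, let $b=2\sqrt{\log(Ns)}$. Modify $f_\beta$ by clipping each argument to $[-b,b]$. Also continue the log-density of the noise along its tangent lines outside $[-b,b]$, and renormalize. The law of the data changes by $O(Nse^{-b^2/2})=o(1)$ in total variation. The new log-density of the noise is $b$-Lipschitz, and changing one argument moves the mean by at most $2bL/\sqrt n$. The modified model therefore satisfies Assumption \ref{as:response} with $M=2b^2L/\sqrt n=o(L)$, and Lemma \ref{lem:approx} applies.

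\end{document}
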